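# ACCELERATION AND ITS LIMITS UNDER AFFINE SCALING FOR BOUND CONSTRAINED CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function of $n$ bound constrained variables when only the scaled Hessian $D^{\alpha/2}\nabla^2 f\,D^{\alpha/2}$ is bounded, by a known constant $L$. Here $D$ is the diagonal matrix of distances to the bounds and $0\le\alpha\le2$. For $\alpha=1$, the exponent of Coleman and Li, we obtain the error $24L\|u-l\|_1/N^2$ with $N$ gradients on any finite box $[l,u]$. For nonnegativity constraints, with a known bound $R$ on the components of a solution, we obtain the error $O(LnR^{2-\alpha}N^{-\nu})$, where $\nu=2$ for $\alpha\le1$ and $\nu=1+1/\alpha$ for $1<\alpha\le2$. In particular, convex functions that are smooth relative to the logarithmic barrier of the orthant can be minimized at the rate $N^{-3/2}$, whereas the Bregman gradient method guarantees $N^{-1}$. When $n$ is at least a constant times $N^4\ln(2N)$, we prove a lower bound of the same order for all randomized methods that use function values and gradients, on the orthant and on a cube. In this regime the rate $N^{-2}$ is attainable exactly when $\alpha\le1$.

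**Mathematics Subject Classification.** 65K05, 90C25, 90C60.

**Keywords.** Affine scaling, bound constrained optimization, acceleration, relative smoothness, oracle complexity.

## 1. Introduction

The subject of this paper is the problem

$$\min\ f(x), \tag{1.1}$$

$$\text{s.t. } x\in\Omega=\{x\in\mathbb R^n \mid l\le x\le u\}, \tag{1.2}$$

where $f$ is convex and differentiable on $\operatorname{int}(\Omega)$. We write $g=\nabla f$, and $f^*$ is the infimum of $f$ over $\operatorname{int}(\Omega)$.

Affine scaling methods keep their iterates in $\operatorname{int}(\Omega)$ by measuring steps in a norm that depends on the distances to the bounds. Put

$$d_i(t)=\min\{t-l_i,\,u_i-t\},\qquad D(x)=\operatorname{diag}(d_1(x_1),\dots,d_n(x_n)),$$

and measure a step $d$ by $\|D(x)^{-\alpha/2}d\|$. The exponent $\alpha=0$ gives the Euclidean norm, $\alpha=1$ is the exponent of Coleman and Li [5], and $\alpha=2$ is that of Dikin [6]. The corresponding smoothness condition is

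$$\|D(x)^{\alpha/2}\,\nabla^2f(x)\,D(x)^{\alpha/2}\|\le L,\qquad x\in\operatorname{int}(\Omega). \tag{1.3}$$

For $\alpha>0$ it allows the curvature to be unbounded near the boundary.

In [16], Zhao combines affine scaling with a conic model, a nonmonotone acceptance rule and a line search. The analysis assumes that $\|D_k^{1/2}B_kD_k^{1/2}\|$ is bounded, where $D_k$ is the Coleman–Li matrix and $B_k$ is the model Hessian. On a finite box the entries of the Coleman–Li matrix are at least those of $D(x)$. So this assumption, made for the true Hessian at all points, implies (1.3) with $\alpha=1$. However, the proofs in [16] also use a bound on the unscaled Hessian, and the choices $\alpha=0$ and $\alpha=1$ are compared only by experiment. This suggests two questions. How fast can a method be if only the scaled bound holds? How does the answer depend on the scaling?

Condition (1.3) says that $Lh-f$ is convex, where $h(x)=\sum_i h_i(x_i)$ and $h_i''=d_i^{-\alpha}$. This is the relative smoothness of Bauschke, Bolte and Teboulle [3] and of Lu, Freund and Nesterov [11]. For $\alpha=1$, $h$ is an entropy. For $\alpha=2$ on the orthant, $h$ is the logarithmic barrier, and the class contains the objectives of Poisson inverse problems [3] and D-optimal design [11]. The Bregman gradient method of these papers satisfies

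$$f(x_k)-f(x)\le \frac Lk\left[h(x)-h(x_0)-\nabla h(x_0)^T(x-x_0)\right].$$

Whether the rate $1/k$ can be improved is a central question of that theory. Hanzely, Richtárik and Xiao [9] obtained the rate $k^{-\gamma}$, where $\gamma$ is a triangle scaling exponent of $h$. This exponent does not exceed one for the entropy or the logarithmic barrier, and their adaptive variants certify faster rates only a posteriori. Dragomir, Taylor, d'Aspremont and Bolte [7] proved that $1/k$ is optimal for Bregman methods that must handle an arbitrary $h$. Recently, Aguirre and Ostrovskii [1] ruled out acceleration for the entropy on a simplex of large dimension.

We show that bound constraints behave differently. Define

$$\nu(\alpha)=\begin{cases}2, & \text{if } 0\le\alpha\le1,\\ 1+1/\alpha, & \text{if } 1<\alpha\le2.\end{cases}$$

Our results, for convex $f$ and known $L$, are the following.

1. On a finite box with $\alpha=1$, $N$ gradients give the error $24L\|u-l\|_1/N^2$ (Theorem 3.2).
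2. Let $\Omega$ be the nonnegative orthant, and let a number $R$ be known such that $f^*$ is also the infimum over $(0,R]^n$. Then $N$ gradients give the error $C_\alpha LnR^{2-\alpha}N^{-\nu(\alpha)}$ for every $\alpha\in[0,2]$ (Theorem 3.7).
3. If $n\ge CN^4\ln(2N)$, no randomized method using $N$ function values and gradients improves on this order, on the orthant or on the cube $[0,R]^n$ (Theorem 4.3).

To our knowledge, these are the first worst-case rates better than $1/N$ for the whole class (1.3) with $\alpha\ge1$. They do not contradict [1], because the bounds are proportional to $n$. On a cube this factor is already present in the Bregman gradient bound, and in the Euclidean bound $O(L\|x_0-x^*\|^2/N^2)$. For two-sided bounds with $\alpha>1$ we prove only the lower bound.

Section 2 states the two algorithms, and Section 3 proves their rates. Section 4 contains the lower bound, and Section 5 closes with the remaining questions.

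## 2. Accelerated affine scaling methods for bound constrained optimization

Operations on vectors are componentwise, and $e=(1,\dots,1)^T$. We write $\Pi(t)=\max\{0,\min\{1,t\}\}$.

### 2.1. Algorithm for the Coleman–Li exponent

Let $l<u$ be finite and $\alpha=1$. We map $\Omega$ onto $[0,1]^n$ by $x\mapsto(x-l)/(u-l)$, keep the names $x$, $f$, $g$ in the new variables, and put $L_i=L(u_i-l_i)$. Steps 0 and 2 below are carried out for each component $i$, and this index is omitted from $x_k,v_k,z_k,w_k$.

**Algorithm 2.1.**

**Step 0.** For $k\ge0$ let
$$\theta_k=\frac3{k+6},\qquad A_k=(k+3)(k+4)(k+5),\qquad \sigma_k=9(k+4),$$
and use the abbreviation
$$w_k=\frac{\sigma_kL_i}{x_k(1-x_k)}.$$
Compute $\gamma=g_i(e/2)$. Set $x_0=L_i/(2L_i+\gamma)$ if $\gamma\ge0$, and $x_0=1-L_i/(2L_i-\gamma)$ otherwise. Set $z_0=60\gamma$, $v_0=\Pi\big(\frac12-\frac{z_0}{2w_0}\big)$ and $k=0$.

**Step 1.** Set $y_k=(1-\theta_k)x_k+\theta_kv_k$ and compute $g(y_k)$.

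**Step 2.** Set $z_{k+1}=z_k+\theta_kA_{k+1}g_i(y_k)$. Find $v_{k+1}$ and $x_{k+1}$ such that
$$v_{k+1}=\Pi\Big(\frac12-\frac{z_{k+1}}{2w_{k+1}}\Big),\qquad x_{k+1}=(1-\theta_k)x_k+\theta_kv_{k+1}. \tag{2.1}$$

**Step 3.** Increase $k$ by one and return to Step 1.

### 2.2. Algorithm for stronger scalings

Let $\Omega$ be the nonnegative orthant, $1<\alpha\le2$ and $\beta=\alpha-1$. For $s,t>0$ put

$$V(s,t)=\int_t^s(s-\tau)\tau^{-\alpha}\,d\tau,$$

so that $V(ts,s)=s^{2-\alpha}V(t,1)$. For $s\in[0,1]$, $\gamma\in\mathbb R$ and $\kappa>0$, define

$$\lambda(s;\gamma)=\sup_{0<t\le2}\{t\gamma s-s^{2-\alpha}V(t,1)\},\qquad \psi(s;\kappa)=-\int_0^1\frac{\min\{s,t\}}{(t+\kappa)^{\alpha}}\,dt,$$

with $0^0=1$. Since $s^{2-\alpha}$ is concave, $\lambda(\cdot;\gamma)$ is convex. It is also finite and lower semicontinuous, and

$$\lambda(s;\gamma)\ge\gamma s,\qquad \lambda(s;\gamma)\ge\gamma w-V(w,s)\quad\text{for } 0<w\le2s. \tag{2.2}$$

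Primes denote derivatives in $s$. We have $\psi\le0$, $\psi(0;\kappa)=0$, $\psi'(1;\kappa)=0$ and $\psi''(s;\kappa)=(s+\kappa)^{-\alpha}$.

**Algorithm 2.2.**

**Step 0.** Compute $g(Re)$. If $g_i(Re)\le LR^{-\beta}/\beta$, set $r_i=R$. Otherwise define $r_i<R$ by $Lr_i^{-\beta}/\beta=g_i(Re)$. Replace $f$ by the normalized function
$$x\mapsto f(r_1x_1,\dots,r_nx_n)/(LR^{2-\alpha}).$$

**Step 1.** Let $\sigma=64/\beta$ and $k_0=\lceil10^7/\beta^2\rceil$, and write
$$\theta_k=\frac3{k+k_0}\ \ (k\ge-1),\qquad \rho_k=\frac{(1-\theta_k)\theta_{k-1}}{\theta_k},\qquad \kappa_k=\theta_k^{-1/\alpha}x_k.$$
Set $x_0=v_0=e$ and $k=0$.

**Step 2.** Set $y_k=(1-\theta_k)x_k+\theta_kv_k$ and compute $g(y_k)$.

**Step 3.** Set $p_k=\Pi\big(v_k-\frac12\kappa_k^\alpha g(y_k)\big)$ and $x_{k+1}=(1-\theta_k)x_k+\theta_kp_k$.

**Step 4.** For each $i$, let $v_{k+1,i}$ be the minimizer over $s\in[0,1]$ of
$$\lambda(s;g_i(y_k))+\sigma\psi(s;\kappa_{k+1,i})-\sigma\rho_k\,\psi'(v_{k,i};\kappa_{k,i})\,s .$$

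**Step 5.** Increase $k$ by one and return to Step 2.

**Remarks.**

(1) Both algorithms produce $x_k$ from $k+1$ gradients, all evaluated at interior points. They use no function values. We always understand $x_k$ to be mapped back to the original variables when we state a rate.

(2) Equation (2.1) asks for a fixed point of a continuous map of $[0,1]$ into itself, so it has a solution. One is found by testing $0$, $1$ and the roots of a quadratic, and any solution may be used. Step 4 of Algorithm 2.2 consists of $n$ strictly convex problems in one variable.

(3) Step 3 of Algorithm 2.2 is an affine scaling step. The vector $d=x_{k+1}-y_k$ minimizes $g(y_k)^Td+\|D(x_k)^{-\alpha/2}d\|^2$ subject to $y_k+d\in(1-\theta_k)x_k+\theta_k[0,1]^n$.

(4) The three coupled sequences are those of the accelerated methods in [2, 14, 15]. Changing diagonal regularizers are familiar from [8], and the use of negative terms to pay for changing weights appears in online portfolio selection [12]. Our regularizers, $-w_ks(1-s)$ and $\psi(s;\kappa_k)$, have curvature that grows as $x_k$ approaches a bound, but they are nonpositive. Their size therefore never enters the error. Only their change between iterations has to be paid for.

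## 3. Convergence analysis

We use the following assumptions.

**(A1)** $f$ is convex and differentiable on $\operatorname{int}(\Omega)$.

**(A2)** For all $x,z\in\operatorname{int}(\Omega)$,
$$f(z)\le f(x)+g(x)^T(z-x)+L\sum_{i=1}^n\int_{x_i}^{z_i}(z_i-t)\,d_i(t)^{-\alpha}\,dt .$$

**(A3)** $\Omega$ is the nonnegative orthant, and $f^*=\inf\{f(x)\mid x\in(0,R]^n\}$.

Assumption A2 is equivalent to the convexity of $Lh-f$. For twice continuously differentiable convex $f$ it is equivalent to (1.3).

### 3.1. The Coleman–Li exponent

The first lemma bounds the cost of changing the weights, however close $x_k$ is to the boundary.

**Lemma 3.1.** *In Algorithm* 2.1, *each component satisfies*
$$(w_{k+1}-w_k)\,v_{k+1}(1-v_{k+1})\le24L_i .$$

*Proof.* Write $\theta=\theta_k\le\frac12$, $v=v_{k+1}$ and $t=v/x_{k+1}$. By (2.1), $\theta t<1$ and
$$\frac v{x_k}=\frac{(1-\theta)t}{1-\theta t}\ge(1-\theta)t(1+\theta t).$$
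Since $\sigma_{k+1}=\sigma_k+9$ and $18\le\theta\sigma_k\le27$,
$$c:=v\Big(\frac{\sigma_{k+1}}{x_{k+1}}-\frac{\sigma_k}{x_k}\Big)\le(9+\theta\sigma_k)t-\frac{\theta\sigma_k}2t^2\le\frac{(9+\theta\sigma_k)^2}{2\theta\sigma_k}\le24 .$$
Let $\bar c$ be the same expression formed with $1-v$, $1-x_k$ and $1-x_{k+1}$. Then $\bar c\le24$ as well. As $\frac1{x(1-x)}=\frac1x+\frac1{1-x}$, the quantity in the lemma equals $L_i[(1-v)c+v\bar c]\le24L_i$. □

**Theorem 3.2.** *Let $l<u$ be finite, and let* A1 *and* A2 *hold with $\alpha=1$. Then Algorithm* 2.1 *satisfies*
$$f(x_k)-f^*\le\frac{24L\|u-l\|_1}{(k+3)^2},\qquad k\ge0 .$$

*Proof.* We work in $[0,1]^n$, where the $i$th term of A2 has the constant $L_i$. For each component put
$$\Psi_k=\min_{0\le s\le1}\{z_ks-w_ks(1-s)\}.$$
The minimum is attained at $v_k$. Fix $\xi\in(0,1)^n$. We prove by induction that
$$A_k\big(f(x_k)-f(\xi)\big)\le\sum_i\big[\Psi_k-z_k\xi_i+(126+24k)L_i\big]. \tag{3.1}$$

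When $x=e/2$, each integral in A2 is at most $\frac12$. Together with convexity and $A_0=60$, this gives
$$A_0\big(f(x_0)-f(\xi)\big)\le\sum_i\big[z_0(x_0-\xi_i)+30L_i\big].$$
If $\gamma\ge0$, then $z_0x_0\le60L_i$ and $w_0\le144L_i+36\gamma$. Hence
$$\Psi_0\ge\min_{0\le s\le1}s(1-s)(z_0-w_0)\ge-36L_i,$$
and $z_0x_0-\Psi_0\le96L_i$. The case $\gamma<0$ follows by the reflection $s\mapsto1-s$, which leaves $z_0x_0-\Psi_0$ unchanged. So (3.1) holds for $k=0$.

Now write $\theta=\theta_k$ and $g=g(y_k)$. Convexity gives
$$f(y_k)\le(1-\theta)f(x_k)+\theta f(\xi)+\theta g^T(v_k-\xi).$$
In each component, a point $t$ between $y_k$ and $x_{k+1}$ satisfies $t\ge x_k/2$ and $1-t\ge(1-x_k)/2$. Also $x_{k+1}-y_k=\theta(v_{k+1}-v_k)$, $A_{k+1}(1-\theta)=A_k$ and $A_{k+1}\theta^2\le\sigma_k$. Thus A2 yields
$$A_{k+1}\big(f(x_{k+1})-f(\xi)\big)\le A_k\big(f(x_k)-f(\xi)\big)+\sum_i\big[(z_{k+1}-z_k)(v_{k+1}-\xi_i)+w_k(v_{k+1}-v_k)^2\big].$$
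By strong convexity of the problem that defines $\Psi_k$,
$$\Psi_k+w_k(v_{k+1}-v_k)^2\le z_kv_{k+1}-w_kv_{k+1}(1-v_{k+1}).$$
With Lemma 3.1 we get
$$(z_{k+1}-z_k)v_{k+1}+w_k(v_{k+1}-v_k)^2\le\Psi_{k+1}-\Psi_k+24L_i ,$$
which proves (3.1) for $k+1$.

Finally, $\Psi_k\le z_k\xi_i$ and
$$\frac{126+24k}{A_k}\le\frac{24(k+6)}{A_k}\le\frac{24}{(k+3)^2}.$$
Letting $f(\xi)$ tend to $f^*$ completes the proof. □

### 3.2. Stronger scalings

In Lemmas 3.3–3.6 we assume A1, A2 and A3 with $1<\alpha\le2$. The next lemma shows that one gradient is enough to bound all partial derivatives from above.

**Lemma 3.3.** *The normalized function of Step* 0 *satisfies* A1, A2 *and* A3 *with $L=R=1$. Its gradient satisfies $g_i(x)\le2/\beta$ for all $x>0$ and all $i$.*

*Proof.* Consider the original function, points $x,z>0$, the $i$th unit vector $e_i$, and $t>0$. By A1 and A2,
$$f(x)+g(x)^T(z-x)+tg_i(x)\le f(z+te_i)\le f(z)+t\big(g_i(z)+Lz_i^{-\beta}/\beta\big).$$
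Letting $t\to\infty$ gives
$$g_i(x)\le g_i(z)+Lz_i^{-\beta}/\beta . \tag{3.2}$$
With $z=Re$ we obtain $g_i(x)\le2Lr_i^{-\beta}/\beta$.

If $r_i<R$, we apply (3.2) with the two points exchanged. This shows that $g_i(x)\ge0$ whenever $x_i\ge r_i$. Hence $f^*$ is the infimum over $\prod_i(0,r_i]$. The claims now follow from the change of variables and $r_i^{2-\alpha}\le R^{2-\alpha}$. □

Until the end of Lemma 3.6, $f$ is the normalized function. Let $x^*\in[0,1]^n$ be the limit of a minimizing sequence in $(0,1]^n$. The following lemma strengthens the gradient inequality at $x^*$.

**Lemma 3.4.** *For every $y>0$,*
$$f(y)-f^*\le\sum_i\big[g_i(y)y_i-\lambda(x_i^*;g_i(y))\big].$$

*Proof.* Fix $t\in(0,2]^n$. Let $\xi$ belong to the minimizing sequence, and put $d=(t-e)\xi$. For $0<\eta\le\frac12$, A2 gives
$$f^*\le f(\xi-\eta d)\le f(\xi)-\eta g(\xi)^Td+2n\eta^2 .$$
Since $\eta$ is arbitrary, $\limsup g(\xi)^Td\le0$ along the sequence. By A1 and A2,
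$$f(y)+g(y)^T(t\xi-y)\le f(t\xi)\le f(\xi)+g(\xi)^Td+\sum_i\xi_i^{2-\alpha}V(t_i,1).$$
We pass to the limit and then optimize over each $t_i$. □

We now fix an iteration $k$ and a component $i$, and abbreviate
$$\theta=\theta_k,\quad \rho=\rho_k,\quad K=\theta^{-1/\alpha},\quad x=x_{k,i},\quad v=v_{k,i},\quad p=p_{k,i},$$
$$s=v_{k+1,i},\quad \gamma=g_i(y_k),\quad \kappa=Kx,\quad \kappa_+=\kappa_{k+1,i}.$$
The numbers $x,v,p,s$ lie in $[0,1]$, and $x>0$. Put
$$q=\gamma p+\frac{(p-v)^2}{\kappa^\alpha},\qquad B=\int_v^s\frac{s-t}{(t+\kappa)^\alpha}\,dt .$$
Thus $B\ge0$ is the gap at $s$ between $\psi(\cdot;\kappa)$ and its tangent at $v$.

**Lemma 3.5.** *There is a number $w$ between $v$ and $s$ such that*
$$q-\lambda(s;\gamma)\le\frac{32}\beta B-\frac{(w-p)^2}{\kappa^\alpha}.$$

*Proof.* The number $p$ minimizes $\gamma t+(t-v)^2/\kappa^\alpha$ over $t\in[0,1]$. So for all $w\in[0,1]$,
$$q\le\gamma w+\frac{(w-v)^2-(w-p)^2}{\kappa^\alpha}.$$
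It suffices to choose $w$ so that $H:=\gamma w-\lambda(s;\gamma)+(w-v)^2/\kappa^\alpha$ is at most $32B/\beta$. We use (2.2) in each of three cases.

*Case a.* If $v<\kappa$ and $s\le\kappa$, take $w=s$. Then $H\le(s-v)^2/\kappa^\alpha\le8B$.

*Case b.* If $s>\max\{v,\kappa\}$, take $w=\max\{v,\kappa\}$. Since $t^{-\alpha}$ is decreasing and $w\ge\kappa$,
$$\gamma w-\lambda(s;\gamma)\le\int_w^s\frac{t-w}{t^\alpha}\,dt\le\int_w^s\frac{s-t}{t^\alpha}\,dt\le4\int_w^s\frac{s-t}{(t+\kappa)^\alpha}\,dt .$$
Either $w=v$ or $v<w=\kappa$, so
$$\frac{(w-v)^2}{\kappa^\alpha}\le8\int_v^w\frac{s-t}{(t+\kappa)^\alpha}\,dt .$$
Hence $H\le8B$.

*Case c.* If $v\ge\kappa$ and $s\le v$, take $w=v$. Here $B\ge(v-s)^2/(8v^\alpha)$. For $s\ge v/2$,
$$H\le V(v,s)\le2(v-s)^2/v^\alpha\le16B.$$
For $s<v/2$, Lemma 3.3 and $v^\alpha\le v$ give
$$H\le\gamma(v-s)\le\frac2\beta(v-s)\le\frac4\beta\,\frac{(v-s)^2}{v^\alpha}\le\frac{32}\beta B .$$
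This proves the lemma. □

The next lemma accounts for the change of the regularizer. It is the source of the exponent $1+1/\alpha$.

**Lemma 3.6.** *Let $M=4096/\beta^2$ and $E=\rho\,\psi(s;\kappa)-\psi(s;\kappa_+)$. Then*
$$Q:=q-\lambda(s;\gamma)-\sigma\rho B+\sigma E\le\frac{4\sigma M}\beta\,\theta^{1+1/\alpha}.$$

*Proof.* We have $\theta\le3\cdot10^{-7}\beta^2$ and $\kappa\ge x\ge\prod_{j=0}^{k-1}(1-\theta_j)\ge\theta^3$. Therefore
$$\theta\le\frac\beta8,\qquad K\ge\frac{16}\beta,\qquad \theta\ln\Big(1+\frac1\kappa\Big)\le4\theta\ln\frac1\theta\le\frac\beta{6400}. \tag{3.3}$$
Since $\rho\ge1-\theta\ge\frac34$, Lemma 3.5 gives
$$Q\le\sigma E-\frac\sigma4B-\frac{(w-p)^2}{\kappa^\alpha}. \tag{3.4}$$

Put $J(t;\kappa)=\int_t^1(\tau+\kappa)^{-\alpha}d\tau$ and $I=-\psi(s;\kappa)=\int_0^sJ(t;\kappa)\,dt$. By Step 3,
$$\kappa_+\ge(1-\theta)\kappa+\theta Kp. \tag{3.5}$$
In particular $\kappa_+\ge(1-\theta)\kappa$, and so
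$$E\le\big[(1-\theta)^{-2}-(1-\theta)\big]I\le4\theta I. \tag{3.6}$$
We shall also use
$$J(t;\kappa)\le\min\big\{\kappa^{-\alpha},\,(t+\kappa)^{-\beta}/\beta\big\}. \tag{3.7}$$

*Case a.* Suppose $s\le Mx$. Treating $\kappa\ge1$ and $\kappa<1$ separately in (3.7), we get $J\le1/(\beta\kappa)$. Thus $I\le M/(\beta K)$, and the claim follows from (3.4) and (3.6).

*Case b.* Suppose $s>Mx$ and $p\ge s/2$. Then $\kappa<Ks/M$, and (3.3) gives
$$Kp-\kappa\ge\frac4\beta(s+\kappa).$$
By (3.5), $t+\kappa_+\ge(1+4\theta/\beta)(t+\kappa)$ for $0\le t\le s$. The quantity
$$(t+\kappa)^\beta J(t;\kappa)=\int_0^{(1-t)/(t+\kappa)}(1+\tau)^{-\alpha}d\tau$$
is nonincreasing in $\kappa$. Consequently, for $0\le t\le s$,
$$J(t;\kappa_+)\le(1+4\theta/\beta)^{-\beta}J(t;\kappa)\le\exp(-2\theta)J(t;\kappa)\le\rho J(t;\kappa).$$
Hence $E\le0$ and $Q\le0$.

*Case c.* Suppose $s>Mx$ and $p<s/2$. We show again that $Q\le0$. Since $\theta\kappa\le x<s/M$, (3.6) and (3.7) give
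$$\sigma E\le\frac{4\sigma}\beta\,\frac{\theta\kappa s}{\kappa^\alpha}\le\frac{s^2}{16\kappa^\alpha}. \tag{3.8}$$
If $|w-p|\ge s/4$, then (3.4) and (3.8) give $Q\le0$.

Otherwise $|s-v|\ge|s-w|\ge s/4$. Integrating only over the points within distance $s/4$ of $s$, we find
$$B\ge\frac{s^2}{50(s+\kappa)^\alpha}.$$
If $s\le\kappa$, then $\sigma B/4\ge16B\ge s^2/(16\kappa^\alpha)$, and (3.8) applies. If $s>\kappa$, then $B\ge s^{2-\alpha}/200$, while (3.7) gives
$$I\le\frac1\beta\int_0^s\frac{(t+\kappa)^{2-\alpha}}{t+\kappa}\,dt\le\frac2\beta\,s^{2-\alpha}\ln\Big(1+\frac1\kappa\Big).$$
By (3.3) and (3.6), $E\le s^{2-\alpha}/800\le B/4$, so $Q\le0$. □

**Theorem 3.7.** *Let* A1, A2 *and* A3 *hold with $0\le\alpha\le2$. For $\alpha\le1$, apply Algorithm* 2.1 *to the box $[0,R]^n$ with the constant $LR^{1-\alpha}$. For $\alpha>1$, apply Algorithm* 2.2. *Then*
$$f(x_k)-f^*\le\frac{C_\alpha\,LnR^{2-\alpha}}{(k+1)^{\nu(\alpha)}},\qquad k\ge0,$$
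*where $C_\alpha$ depends only on $\alpha$. For $\alpha=2$ the bound is $C_2Ln/(k+1)^{3/2}$, which does not depend on $R$.*

*Proof.* If $\alpha\le1$, then $t^{-\alpha}\le R^{1-\alpha}/\min\{t,R-t\}$ on $(0,R)$, and Theorem 3.2 applies.

Let $\alpha>1$, and let $f$ be normalized. Both $y_k$ and $x_{k+1}$ are at least $(1-\theta_k)x_k$. So A2 gives, in the notation above,
$$f(x_{k+1})\le f(y_k)+\theta\sum_i\Big[\gamma(p-v)+\frac{(p-v)^2}{\kappa^\alpha}\Big].$$
We bound $f(y_k)$ by combining $f(y_k)\le f(x_k)+g(y_k)^T(y_k-x_k)$, with weight $1-\theta$, and Lemma 3.4, with weight $\theta$. The result is
$$f(x_{k+1})-f^*\le(1-\theta)\big(f(x_k)-f^*\big)+\theta\sum_i\big[q-\lambda(x_i^*;\gamma)\big]. \tag{3.9}$$

Let $T_{k,i}$ be the tangent line of $\psi(\cdot;\kappa_{k,i})$ at $v_{k,i}$. It is nonpositive on $[0,1]$, so
$$\Phi_k:=f(x_k)-f^*-\sigma\theta_{k-1}\sum_iT_{k,i}(x_i^*)\ \ge\ f(x_k)-f^* .$$
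By (3.9) and the definition of $\rho_k$,
$$\Phi_{k+1}-(1-\theta)\Phi_k\le\theta\sum_i\big[q-\lambda(x_i^*;\gamma)+\sigma\rho T_{k,i}(x_i^*)-\sigma T_{k+1,i}(x_i^*)\big].$$
The convex function $\lambda(\cdot;\gamma)+\sigma T_{k+1,i}-\sigma\rho T_{k,i}$ has the same directional derivatives at $s=v_{k+1,i}$ as the objective in Step 4. It is therefore minimized over $[0,1]$ at $s$. Replacing $x_i^*$ by $s$ can only increase the bracket, and turns it into $Q$. Lemma 3.6 now gives
$$\Phi_{k+1}\le(1-\theta_k)\Phi_k+c\,n\,\theta_k^{2+1/\alpha},\qquad c=4\sigma M/\beta .$$

Put $\bar A_k=(k+k_0-1)(k+k_0-2)(k+k_0-3)$. Then $\bar A_{k+1}(1-\theta_k)=\bar A_k$, and summation yields
$$\bar A_k\Phi_k\le\bar A_0\Phi_0+27c\,n\sum_{j=0}^{k-1}(j+k_0)^{1-1/\alpha}\le\bar A_0\Phi_0+27c\,n\,(k+k_0)^{2-1/\alpha}.$$
Convexity and Lemma 3.3 give $f(e)-f^*\le2n/\beta$. Each $T_{0,i}$ is a constant in $[-1,0]$, and $\sigma\theta_{-1}\le1$. Hence $\Phi_0\le3n/\beta$. Since $\bar A_k\ge(k+k_0)^3/2$, the bound follows after undoing the normalization. □

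## 4. Lower bound results

We allow a method to work in $N$ rounds. In each round it chooses at most $P$ points of $\operatorname{int}(\Omega)$ and receives $f$ and $g$ at all of them. At the end it returns a point $\hat x\in\operatorname{int}(\Omega)$. Its choices may depend in any way on the earlier answers and on random numbers.

This covers quadratic and conic quasi-Newton models, with any scaling and any monotone or nonmonotone acceptance rule. A trust region trial step, together with up to $P-1$ backtracking steps as in [16], counts as one round.

The hard function contains a chain of hidden terms with decreasing offsets, an idea of Nemirovski [13]. It also contains a shield against large queries, modeled on the wall function of Bubeck, Jiang, Lee, Li and Sidford [4]. The terms $\omega_j(1-\omega_j)\varphi$ below smooth the chain by an amount that depends on the point, while preserving convexity.

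Put $m=N+2$, $\delta=1/(8m)$ and $\eta=\delta/32$. Define a concave $C^2$ function $a$ on $[0,\infty)$ by
$$a(t)=t\ \text{ on }[0,1],\qquad a'(t)=1-3(t-1)^2+2(t-1)^3\ \text{ on }[1,2],\qquad a(t)=\tfrac32\ \text{ on }[2,\infty).$$
Then $0\le a'\le1$ and $|a''|\le\frac32$. Set
$$\begin{array}{llll}\varphi(t)=\frac12a(t)^\alpha, & \tau=(\delta/8)^{1/\alpha}, & L_0=56, & \text{if } 1\le\alpha\le2,\\[2pt] \varphi(t)=\delta/8, & \tau=1/16, & L_0=70m, & \text{if } 0\le\alpha<1.\end{array}$$
In both cases $4\eta\le\tau\le1/13$ and $\varphi\le a+\delta$.

Let $b=\lfloor\eta\tau n/2\rfloor$, and let $B_1,\dots,B_m$ be disjoint subsets of $\{1,\dots,n\}$, each of size $b$. Let $U_j$ be the complement of $B_1\cup\dots\cup B_j$, and note that $|U_j|\ge n/2$. For $\omega=(\omega_0,\dots,\omega_m)$ and $\mu\in\mathbb R^n$, define
$$\begin{aligned}\Lambda(x;\omega,\mu)={}&\sum_{i=1}^n\Big[3\big(x_i-a(x_i)\big)+\mu_ia(x_i)-\frac{\mu_i^2}2\Big]-b\omega_0\\&+\sum_{j=1}^m\sum_{i\in B_j}\Big[\omega_j(1-\omega_j)\varphi(x_i)-\omega_j\big(a(x_i)+j\delta\big)\Big].\end{aligned} \tag{4.1}$$
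Let $Z_j$ be the compact convex set of pairs $(\omega,\mu)$ such that
$$\omega\ge0,\qquad \sum_{r=0}^m\omega_r=1,\qquad \omega_r=0\ \ (r>j),$$
$$0\le\mu_i\le2,\qquad \|\mu\|\le\omega_0\eta\sqrt n,\qquad \sum_{i\in B_r}\mu_i\le3\eta b\ \ (1\le r\le j).$$
The set $Z_j$, and the restriction of $\Lambda$ to it, depend only on $B_1,\dots,B_j$. The hard function is
$$f(x)=\max_{(\omega,\mu)\in Z_m}\Lambda(x;\omega,\mu).$$

**Lemma 4.1.** *The function $f$ satisfies* A1, A2 *and* A3 *with $L=L_0$ and $R=2$. Moreover $f^*\le-(\frac12-\frac3{256})b$.*

*Proof.* Let $\alpha\ge1$. Consider the terms $\Lambda_i$ of (4.1) that belong to an index $i\in B_j$, and write $a=a(x_i)$. Then
$$\frac{\partial^2\Lambda_i}{\partial x_i^2}=(c_i-3)a''+\omega_j(1-\omega_j)\frac{\alpha(\alpha-1)}2a^{\alpha-2}a'^2,$$
where $c_i=\mu_i-\omega_j+\frac\alpha2\omega_j(1-\omega_j)a^{\alpha-1}$ lies in $[-1,3]$. This derivative is nonnegative.

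The second differential of $\Lambda_i$ in a direction $(\dot x,\dot\omega,\dot\mu)$ equals
$$\frac{\partial^2\Lambda_i}{\partial x_i^2}\dot x_i^2+2a'\dot x_i\dot\mu_i-\dot\mu_i^2+2a'\Big(\frac\alpha2(1-2\omega_j)a^{\alpha-1}-1\Big)\dot x_i\dot\omega_j-a^\alpha\dot\omega_j^2 .$$
Completing the squares bounds it by
$$\Big[4|a''|+a'^2\Big(\frac14a^{\alpha-2}+1+\frac{25}4a^{-\alpha}\Big)\Big]\dot x_i^2 .$$
The bracket is at most $7.5x_i^{-\alpha}$ on $(0,1]$, at most $14$ on $[1,2]$, and zero on $[2,\infty)$. So it never exceeds $L_0x_i^{-\alpha}$.

For $\alpha<1$, the second derivative in $x_i$ is $(\mu_i-\omega_j-3)a''\ge0$. The bracket becomes $4|a''|+a'^2(1+4/\delta)$, which is again at most $L_0x_i^{-\alpha}$. For an index outside the blocks, the terms containing $\omega$ are absent and the same bounds hold.

It follows that $f$ is convex. It also follows that $\Lambda-L_0h$ is jointly concave on $(0,\infty)^n\times Z_m$, where $h_i''(t)=t^{-\alpha}$. Partial maximization preserves concavity, so $L_0h-f$ is convex. Two convex functions with a differentiable sum are differentiable. This proves A1 and A2. Since $f$ increases with $x_i$ when $x_i\ge2$, A3 holds with $R=2$.

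Finally, let $x$ tend to the indicator vector of $B_1\cup\dots\cup B_m$. At that vector, $\varphi(1)\le\frac12$ gives $\Lambda\le3m\eta b-b/2$ on $Z_m$. Since $3m\eta=3/256$, the bound on $f^*$ follows. □

For a vector $z$ and an index set $S$, let $[z]_S$ be the mean of $z_i$ over $i\in S$. For $x>0$ and $1\le j<m$, select a maximizer $(\omega^j(x),\mu^j(x))$ of $\Lambda(x;\cdot)$ over $Z_j$, using only $x$ and $B_1,\dots,B_j$. We call $x$ *$j$-regular* if
$$\big|[z]_{B_r}-[z]_{U_{j-1}}\big|\le\eta\quad\text{for } r\ge j \text{ and } z\in\{a(x),\varphi(x)\}, \tag{4.2}$$
$$\big|[z]_{B_r}-[z]_{U_j}\big|\le\eta\quad\text{for } r>j \text{ and } z\in\{a(x),\varphi(x),\mu^j(x)\}. \tag{4.3}$$
The next lemma shows that the answers at such a point can be computed from the first $j$ blocks, and that the point is far from optimal.

**Lemma 4.2.** *If $x$ is $j$-regular, then $f(x)$ and $g(x)$ are the value and the gradient at $x$ of $\Lambda(\cdot\,;\omega^j(x),\mu^j(x))$. Furthermore $f(x)\ge-b/4$.*

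*Proof.* By the Cauchy–Schwarz inequality, $[\mu^j(x)]_{U_j}\le\sqrt2\,\eta$. So (4.3) shows that the selected pair belongs to $Z_m$.

We claim that every $(\omega,\mu)\in Z_m$ can be replaced by a pair in $Z_j$ without decreasing $\Lambda(x;\cdot)$. The selected pair is then a maximizer over $Z_m$. The corresponding function $\Lambda$ lies below $f$ and touches it at $x$, which gives the first assertion.

Let $z$ agree with $a(x)$ on $U_j$ and vanish elsewhere.

*Case a.* Suppose $\|z\|\ge\tau\sqrt n$. Replace $\omega$ by $(1,0,\dots,0)$, and $\mu$ by
$$\mu'=\mu+(1-\omega_0)\eta\sqrt n\,z/\|z\|.$$
The second line of (4.1) was nonpositive and becomes zero. We have $\|\mu'\|\le\eta\sqrt n$, and the first line increases by at least
$$(1-\omega_0)(\eta\tau n-\eta^2n-b)\ge0 .$$
Next replace each $\mu_i'$ by $\min\{\mu_i',a(x_i)\}$, which does not decrease $\Lambda$. The resulting pair lies in $Z_j$, because $z$ vanishes on $B_1,\dots,B_j$. This proves the claim.

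The pair with $\omega_0=1$ and $\mu=\min\{\eta\sqrt n\,z/\|z\|,\,a(x)\}$ also lies in $Z_j$. It shows that $f(x)\ge\eta\tau n-\eta^2n/2-b\ge0$.

*Case b.* Suppose $\|z\|<\tau\sqrt n$. Then $[a(x)^2]_{U_j}\le2\tau^2$. By Jensen's inequality and the choice of $\varphi$ and $\tau$,
$$[a(x)]_{U_j}\le\sqrt2\,\tau,\qquad [\varphi(x)]_{U_j}\le\delta/8 .$$
Write $X_r=[a(x)]_{B_r}$ and $W_r=[\varphi(x)]_{B_r}$. For $r>j$, (4.2) and (4.3) give
$$X_j-X_r\le2\eta,\qquad W_r\le\delta/8+\eta,\qquad W_j\le\delta/8+3\eta .$$
Move all weights $\omega_r$ with $r>j$ to $\omega_j$, and leave $\mu$ unchanged. The new pair lies in $Z_j$. Since the derivative of $t(1-t)$ lies in $[-1,1]$ on $[0,1]$, $\Lambda$ increases by at least
$$b\sum_{r>j}\omega_r\big(\delta+X_r-X_j-W_r-W_j\big)\ge b\sum_{r>j}\omega_r\big(\tfrac34\delta-6\eta\big)\ge0 .$$
This proves the claim.

Finally, the pair with $\omega_{j+1}=1$ and $\mu=0$ gives
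$$f(x)\ge-b(X_{j+1}+m\delta)\ge-b\big(\sqrt2\,\tau+\eta+\tfrac18\big)\ge-b/4 .$$
The proof is finished. □

**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following property. Let $0\le\alpha\le2$, $L,R>0$, $N,P\ge1$ and $n\ge CN^4\ln(2NP)$. For every randomized method with $N$ rounds of at most $P$ points, there is a function satisfying* A1, A2 *and* A3 *such that*
$$f(\hat x)-f^*\ge\frac{c\,LnR^{2-\alpha}}{N^{\nu(\alpha)}}$$
*with probability at least $\frac12$. The same holds for $\Omega=[0,R]^n$ with a function satisfying* A1 *and* A2.

*Proof.* The substitution of $(L/L_0)(R/2)^{2-\alpha}f(2x/R)$ for $f$ reduces the theorem to $L=L_0$ and $R=2$. If $C$ is large enough, then $b\ge\eta\tau n/4\ge\eta^2n$.

Choose the disjoint blocks uniformly at random, and fix the random numbers of the method. Consider the simulated run in which a point $x$ of round $j$ is answered with the value and the gradient of $\Lambda(\cdot\,;\omega^j(x),\mu^j(x))$. Regard the output as the only point of round $N+1=m-1$. In this run, the points of round $j$ depend only on $B_1,\dots,B_{j-1}$. Their vectors $\mu^j(x)$ depend only on $B_1,\dots,B_j$.

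Given $B_1,\dots,B_i$, each later block is a uniformly random subset of $U_i$ of size $b$. We use Hoeffding's inequality for sampling without replacement [10, Section 6]. It states that the mean of $b$ numbers drawn from a population in $[0,2]$ differs from the population mean by more than $\eta$ with probability at most $2\exp(-b\eta^2/2)$. We apply it with $i=j-1$ to (4.2) and with $i=j$ to (4.3).

There are at most $5m^2P$ conditions in all. So every point of every round $j$ is $j$-regular, except with probability at most
$$10m^2P\exp(-\eta^4n/2).$$
Since $\eta=1/(256m)$, this is at most $\frac12$ when $C$ is large enough.

Outside the exceptional event, Lemma 4.2 and induction over the rounds show that the simulated run is the true run. Lemmas 4.1 and 4.2 then give
$$f(\hat x)-f^*\ge\frac b5\ge\frac{\eta\tau n}{20}.$$
In both ranges of $\alpha$, $\eta\tau/L_0$ is at least an absolute constant times $N^{-\nu(\alpha)}$. Averaging over the random numbers of the method shows that some fixed choice of blocks gives this error with probability at least $\frac12$.

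For the cube, restrict $f$ to $(0,2)^n$. The infimum does not change, and A2 still holds because $t^{-\alpha}\le\min\{t,2-t\}^{-\alpha}$. □

## 5. Conclusions

For convex problems with nonnegativity constraints and known $L$ and $R$, Theorems 3.7 and 4.3 determine the best error attainable with $N$ function values and gradients when $n\ge CN^4\ln(2N)$. Up to a factor depending only on $\alpha$, it equals $LnR^{2-\alpha}N^{-\nu(\alpha)}$.

In this regime the Coleman–Li exponent is the largest one that retains the Euclidean rate $N^{-2}$, both on the orthant and on a cube. For Dikin's scaling on the orthant, $O((Ln/\epsilon)^{2/3})$ gradients give an error $\epsilon\le Ln$, and the exponent $2/3$ cannot be reduced. Conic models, nonmonotone rules and backtracking cannot improve these orders in the worst case.

Some questions remain. For two-sided bounds with $\alpha>1$, the proof of Lemma 3.3 is unavailable, and we do not know whether the lower bound is attained. The restriction on $n$ in Theorem 4.3 has not been optimized. The constants in Algorithm 2.2 are large and were chosen to simplify the proofs, so we make no claim about its practical efficiency.

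## References

[1] J.M. Aguirre and D.M. Ostrovskii, Entropy-smooth convex optimization cannot be accelerated. Preprint arXiv:2607.27476 (2026).

[2] A. Auslender and M. Teboulle, Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optimiz.* **16** (2006) 697–725.

[3] H.H. Bauschke, J. Bolte and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* **42** (2017) 330–348.

[4] S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li and A. Sidford, Complexity of highly parallel non-smooth convex optimization. *Adv. Neural Inf. Process. Syst.* **32** (2019).

[5] T.F. Coleman and Y. Li, An interior trust region approach for nonlinear minimization subject to bounds. *SIAM J. Optimiz.* **6** (1996) 418–445.

[6] I.I. Dikin, Iterative solution of problems of linear and quadratic programming. *Soviet Math. Dokl.* **8** (1967) 674–675.

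[7] R.-A. Dragomir, A.B. Taylor, A. d'Aspremont and J. Bolte, Optimal complexity and certification of Bregman first-order methods. *Math. Program.* **194** (2022) 41–83.

[8] J. Duchi, E. Hazan and Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization. *J. Mach. Learn. Res.* **12** (2011) 2121–2159.

[9] F. Hanzely, P. Richtárik and L. Xiao, Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Comput. Optimiz. Appl.* **79** (2021) 405–440.

[10] W. Hoeffding, Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** (1963) 13–30.

[11] H. Lu, R.M. Freund and Yu. Nesterov, Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optimiz.* **28** (2018) 333–354.

[12] H. Luo, C.-Y. Wei and K. Zheng, Efficient online portfolio with logarithmic regret. *Adv. Neural Inf. Process. Syst.* **31** (2018).

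[13] A. Nemirovski, On parallel complexity of nonsmooth convex optimization. *J. Complexity* **10** (1994) 451–463.

[14] Yu. Nesterov, Smooth minimization of non-smooth functions. *Math. Program.* **103** (2005) 127–152.

[15] P. Tseng, On accelerated proximal gradient methods for convex-concave optimization. Manuscript, University of Washington (2008).

[16] L. Zhao, Nonmonotone conic trust region method with line search technique for bound constrained optimization. *RAIRO-Oper. Res.* **53** (2019) 787–805.
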